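\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\yavg}{\by_{\mathrm{avg}}}
\newcommand{\NE}{\overline{\mc N}{}^{\mathrm{E}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Null}{null}
\DeclareMathOperator{\range}{range}

\title{Short convergence proofs for Estimation Network Design
optimization algorithms}
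\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network of agents minimizes a sum of private costs, each cost often
involves only a few decision variables. Bianchi and Grammatico exploit this
sparsity through Estimation Network Design (END). Their main theorem, an
$O(1/k)$ rate for the END version of the ABC algorithm, rests on Lagrangian
estimates imported from earlier work. In this paper, we give a self-contained
proof that needs none of these estimates. Once an affine function is subtracted
from the cost, each iteration is a gradient step followed by a linear map, and
neither increases a fixed quadratic form. The argument doubles the admissible
step size and also shows that the iterates converge. We further give a short
proof of their second theorem, on END Push-sum DGD, without assuming monotone
step sizes.
\end{abstract}

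\section{Introduction}

In control and estimation over large networks, the cost of an agent typically
involves a small part of the decision vector, so that keeping a full copy of this
vector at every node is wasteful. Estimation Network Design (END) \cite{BGgames}
lets the designer choose who stores and transmits each component. Bianchi and
Grammatico \cite{BG} prove two convergence theorems for optimization in this
setting. The main one is an $O(1/k)$ rate for the ABC family of Xu et al.\
\cite{ABC}, which contains EXTRA, NIDS, DIGing and AugDGM. The other concerns
push-sum distributed gradient descent (DGD) \cite{NO} over directed graphs.

To our knowledge, the only available proof for the whole ABC family with convex
costs is that of \cite[Lem.~21--23, Th.~24]{ABC}. After reformulating the
iteration, it establishes two inequalities for a Lagrangian, valid for all primal
and dual test points. The rate follows by selecting a dual test point that
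depends on the averaged iterate. The proof in \cite{BG} takes the same route, and
refers to \cite{ABC} for the central estimate.

Other analyses exist for particular iterations: NIDS \cite{NIDS},
adapt-then-combine schemes \cite{FlexATC}, and several primal-dual splittings
\cite{Malitsky,RandProx,DaiYan}. Notably, Dai and Yan \cite{DaiYan} extend ergodic
gap bounds from step sizes up to $1/L$ to step sizes below $2/L$, by combining a
gap inequality with a separate Lyapunov inequality. These results, however, are
not stated under the matrix conditions of \cite{BG}. As for push-sum, the proofs
in \cite{BG,NO,LinLiu} all rely on the geometric convergence of long products of
stochastic matrices to the set of rank-one matrices.

\emph{Contributions:} We prove both theorems of \cite{BG} from first principles,
under slightly weaker hypotheses:
\begin{itemize}
\item[(i)] \emph{the ABC rate follows from one energy inequality.} There is no
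Lagrangian and no test point to choose. The same inequality covers twice the step
size range and gives convergence of the iterates, which \cite{BG} mentions only
for special cases (Section~\ref{sec:ABC});
\item[(ii)] \emph{push-sum needs only a square-summable consensus error.} We
obtain it from a contraction over a fixed number of steps, without any limit
theorem for matrix products and without monotone step sizes
(Section~\ref{sec:DGD}).
\end{itemize}

The ingredients have precedents. Our change of variables is a variant of
\cite[Lem.~21]{ABC}. Gradient and communication steps are also separated in
\cite[Sec.~IV--V]{ABC}, for strongly convex costs and in a different norm.
Energies of a similar form appear in \cite{NIDS,RandProx}, and we estimate the
gradient step as Condat and Richt\'arik do in \cite[Th.~11]{RandProx}. Reading the
infeasibility of a running average from the dual iterate is an idea found in
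\cite{NOz,Malitsky}. What we add is that the ABC conditions make the communication
step nonexpansive in a suitable seminorm, see \eqref{eq:linear}, so that these
tools suffice. For push-sum we keep the outline of \cite{NO}, but apply Doeblin's
classical contraction argument (see \cite{Seneta}) to an error variable like the
one in \cite{KDG}.

\subsection{Background and notation}

\subsubsection{Basic notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm (the spectral norm, for matrices), $\|\cdot\|_1$ for the $\ell_1$
norm, and $\one$ for a vector of ones. The operators $\col$ and $\diag$ stack
vectors and diagonal blocks. The relations $\succcurlyeq$, $\succ$ refer to
symmetric matrices, and $\|x\|_M^2\coloneqq\langle x,Mx\rangle$ for
$M\succcurlyeq0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Every
convex $L$-smooth $\phi$ satisfies the textbook inequality
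\cite[Th.~2.1.5]{Nesterov}\footnote{Indeed, $x$ minimizes
$\psi\coloneqq\phi-\langle\nabla\phi(x),\cdot\rangle$, and therefore
$\psi(x)\le\psi(y-\frac1L\nabla\psi(y))\le\psi(y)-\frac1{2L}\|\nabla\psi(y)\|^2$.}
\begin{multline}\label{eq:smooth}
\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\\
\ge\tfrac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2\qquad\forall x,y.
\end{multline}

\subsubsection{Graph theory}
The in-neighbors and out-neighbors of a node $v$ form the sets $\mc N(v)$ and
$\overline{\mc N}(v)$. A weight matrix of a directed graph is a nonnegative matrix
$W$ with $[W]_{i,j}>0$ exactly when $(j,i)$ is an edge. A sequence of graphs on a
fixed node set is $Q$-strongly connected if its union over each window of times
$\{mQ,\dots,(m+1)Q-1\}$, $m\ge0$, is strongly connected.

\section{END for distributed optimization}

The two theorems use the following objects from \cite{BG}:
\begin{enumerate}
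\item the \textbf{agents} $\mc I=\{1,\dots,N\}$ and a \textbf{decision vector}
$y=\col((y_p)_{p\in\mc P})$, with finitely many blocks $y_p\in\R^{n_p}$;
\item an \textbf{interference graph} $\mc G^{\mathrm I}$, with edges from $\mc P$
to $\mc I$: the real-valued cost $f_i$ of agent $i$ involves only the blocks
$p\in\mc N^{\mathrm I}(i)$;
\item an \textbf{estimate graph} $\mc G^{\mathrm E}$, with edges from $\mc P$ to
$\mc I$: agent $i$ stores a copy $\by_{i,p}$ of $y_p$ for each
$p\in\mc N^{\mathrm E}(i)$;
\item for each $p$, a \textbf{design graph} $\mc G^{\mathrm D}_p$ on the nodes
$\NE(p)$, made of the communication links that carry copies of $y_p$.
\end{enumerate}
The goal of the agents is to solve
\begin{equation}\label{eq:problem}
\min_y\ f(y)\coloneqq\textstyle\sum_{i\in\mc I}f_i(y).
\end{equation}

\begin{standing}\label{asm:standing}
We have $\mc G^{\mathrm I}\subseteq\mc G^{\mathrm E}$, every block has
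$N_p\coloneqq|\NE(p)|\ge1$ copies, and the solution set $\mc Y^\star$ of
\eqref{eq:problem} is nonempty. \hfill$\square$
\end{standing}

\subsection{END notation}

The copies are stacked as $\by_p\coloneqq\col((\by_{i,p})_{i\in\NE(p)})$ and
$\by\coloneqq\col((\by_p)_{p\in\mc P})$, while
$\tilde\by_i\coloneqq\col((\by_{i,p})_{p\in\mc N^{\mathrm E}(i)})$ lists those of
agent $i$. Other local variables are stacked in the same way, and matrices of size
$N_p\times N_p$ are indexed by $\NE(p)$. Set
\[
\bff(\by)\coloneqq\sum_{i\in\mc I}f_i(\tilde\by_i),\quad
\mc C(y)\coloneqq\col((\one_{N_p}\otimes y_p)_{p\in\mc P}).
\]
The vectors $\mc C(y)$ form the consensus subspace $\mc C$. We denote by
$\Pi_\parallel$ and $\Pi_\perp$ the orthogonal projections onto $\mc C$ and
$\mc C^\perp$; the former replaces each copy of $y_p$ by the mean of all its
copies.

By Standing Assumption~\ref{asm:standing}, $\bff(\mc C(y))=f(y)$. Hence the
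minimizers of $\bff$ over $\mc C$ are the points $\mc C(y^\star)$ with
$y^\star\in\mc Y^\star$. Moreover, the $\tilde\by_i$ partition the entries of
$\by$, so $\bff$ is convex and $L$-smooth whenever all the $f_i$ are.

\section{Distributed optimization algorithms}

In this section we state the results and explain the arguments. Complete proofs
are in the appendix.

\subsection{END ABC algorithm}\label{sec:ABC}

Given $A_p\in\R^{N_p\times N_p}$ for $p\in\mc P$, let
$A\coloneqq\diag((A_p\otimes I_{n_p})_{p\in\mc P})$, and let $B$, $C$, $D$ be
matrices of the same form. The END ABC iteration with step size $\gamma$ is
\begin{subequations}\label{eq:ABC}
\begin{align}
\by^{k+1}&=A\by^k-\gamma B\nabla\bff(\by^k)-\bz^k,\label{eq:ABCa}\\
\bz^{k+1}&=\bz^k+C\by^{k+1}.\label{eq:ABCb}
\end{align}
\end{subequations}
The next statement is \cite[Th.~1]{BG}, with the bound on $\gamma$
doubled.\footnote{The step size interval in \cite[Th.~1]{BG} is printed with only
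one endpoint, $\lambda_{\min}(D)/L$. This is the upper one, as
\cite[Cor.~1]{BG} and \cite[Lem.~23]{ABC} show.}

\begin{theorem}\label{th:ABC}
Suppose that every $f_i$ is convex and $L$-smooth, and that:
\begin{itemize}
\item[(a)] $A=BD$, with $B\succcurlyeq0$ and $D\succ0$;
\item[(b)] $B\by=D\by=\by$ for all $\by\in\mc C$;
\item[(c)] $C\succcurlyeq0$ and $\Null(C)=\mc C$;
\item[(d)] $BC=CB$;
\item[(e)] $I-\frac12C-\sqrt B\,D\sqrt B\succcurlyeq0$.
\end{itemize}
Fix $y^\star\in\mc Y^\star$, and set $\by^\star\coloneqq\mc C(y^\star)$,
$\bg^\star\coloneqq\nabla\bff(\by^\star)$,
\[
\mathfrak M(\by)\coloneqq\max\{\|\Pi_\perp\by\|\,\|\bg^\star\|,\
|\bff(\by)-\bff(\by^\star)|\}.
\]
Run \eqref{eq:ABC} from an arbitrary $\by^0$ and from $\bz^0=0$, with
$0<\gamma<2\lambda_{\min}(D)/L$. Then there is a constant $M$ such that the
averages $\yavg^k\coloneqq\frac1k\sum_{t=1}^k\by^t$ satisfy
\begin{equation}\label{eq:rate}
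\mathfrak M(\yavg^k)\le M/k
\end{equation}
for all $k\ge1$. \hfill$\square$
\end{theorem}

The idea is the following. Summing \eqref{eq:ABCb} gives $C\yavg^k=\bz^k/k$, so the
consensus error is $O(1/k)$ as soon as $(\bz^k)$ is \emph{bounded}. Next, let $h$
be the excess of $\bff$ over its tangent plane at $\by^\star$. By convexity, the
cost error is then also $O(1/k)$ as soon as $h$ is \emph{summable} along the
iterates. A nonnegative energy that controls $\bz^k$, and that drops by a multiple
of $h$ at each step, provides both facts at once.

The same energy has two more consequences, which are not needed for
Theorem~\ref{th:ABC}. Let $\underline\lambda$ be the smallest positive eigenvalue
of $C$, with $\underline\lambda\coloneqq1$ if $C=0$.

\begin{proposition}\label{prop:more}
In the setting of Theorem~\ref{th:ABC}:
\begin{itemize}
\item[(i)] if $\gamma\le\lambda_{\min}(D)/L$, then \eqref{eq:rate} holds with
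\[
M=\frac{\|\by^0-\by^\star\|_D^2}{2\gamma}
+\frac{2\gamma\|B-\Pi_\parallel\|}{\underline\lambda}\,\|\bg^\star\|^2;
\]
\item[(ii)] $\by^k\to\mc C(y^\infty)$ for some $y^\infty\in\mc Y^\star$.
\hfill$\square$
\end{itemize}
\end{proposition}

The constant in (i) is the one obtained in the appendix of \cite{BG}, so the
shorter route loses nothing quantitatively. Further, the factor $2$ in the step
size bound cannot be increased in general. For one agent with $f(y)=Ly^2/2$,
$A=B=D=1$, $C=0$ and $\by^0\ne0$, the averages diverge whenever $\gamma>2/L$.

\subsection{END Push-sum DGD}\label{sec:DGD}

Now let each design graph vary in time, on the fixed node set $\NE(p)$, and let
$W_p^k$ be its weight matrix at time $k$. Starting from $q_{i,p}^0=1$ and an
arbitrary $\bz^0$, agent $i$ computes, for $p\in\mc N^{\mathrm E}(i)$,
\begin{subequations}\label{eq:DGD}
\begin{align}
q_{i,p}^{k+1}&=\textstyle\sum_{j\in\NE(p)}[W_p^k]_{i,j}\,q_{j,p}^k,\\
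\bw_{i,p}^{k+1}&=\textstyle\sum_{j\in\NE(p)}[W_p^k]_{i,j}\,\bz_{j,p}^k,\\
\by_{i,p}^{k+1}&=\bw_{i,p}^{k+1}/q_{i,p}^{k+1},\\
\bz_{i,p}^{k+1}&=\bw_{i,p}^{k+1}-\gamma^k\bg_{i,p}^{k+1}.
\end{align}
\end{subequations}
As in the analysis of \cite{BG}, the $\bg_{i,p}^{k+1}$ are the blocks of a
subgradient $\tilde\bg_i^{k+1}\in\partial f_i(\tilde\by_i^{k+1})$.

\begin{assumption}\label{asm:push}
There are $\nu>0$ and an integer $Q\ge1$ such that, for every $p\in\mc P$:
\begin{itemize}
\item[(i)] each $W_p^k$ has a positive diagonal, unit column sums, and no entry in
$(0,\nu)$;
\item[(ii)] the sequence of design graphs of block $p$ is $Q$-strongly connected.
\hfill$\square$
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:DGD}
Under Assumption~\ref{asm:push}, suppose that every $f_i$ is convex, with all its
subgradients of norm at most $L$. If $\gamma^k>0$, $\sum_k\gamma^k=\infty$ and
$\sum_k(\gamma^k)^2<\infty$, then the iterates of \eqref{eq:DGD} satisfy
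$\by^k\to\mc C(y^\star)$ for some $y^\star\in\mc Y^\star$. \hfill$\square$
\end{theorem}

This is \cite[Th.~2]{BG} without the requirement that $(\gamma^k)$ be
non-increasing. The proof tracks $\Pi_\parallel\bz^k$, which performs an inexact
subgradient method on $\mc C$. Since we remain in the stacked space, the unequal
numbers of copies $N_p$ need no special treatment.

\section{Illustrative application}

We specialize Theorem~\ref{th:ABC} to the END version \cite{BG} of AugDGM
\cite{AugDGM}. Let each design graph be fixed, undirected and connected, with a
symmetric weight matrix $W_p$ such that $W_p\one=\one$. With
$W\coloneqq\diag((W_p\otimes I_{n_p})_{p\in\mc P})$ and
$\Delta^k\coloneqq\nabla\bff(\by^{k+1})-\nabla\bff(\by^k)$, the method reads
\begin{equation}\label{eq:Aug}
\by^{k+1}=W(\by^k-\gamma\bv^k),\quad \bv^{k+1}=W(\bv^k+\Delta^k),
\end{equation}
where $\by^0=0$ and $\bv^0=W\nabla\bff(0)$. Compare it with \eqref{eq:ABC} for
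$A=B=W^2$, $C=(I-W)^2$, $D=I$ and $\by^0=0$. Both give
$\by^1=-\gamma W^2\nabla\bff(0)$ and
\begin{equation}\label{eq:second}
\by^{k+2}=2W\by^{k+1}-W^2\by^k-\gamma W^2\Delta^k,
\end{equation}
so their iterates agree. Conditions (a)--(d) hold, since $\Null(I-W)=\mc C$ by
connectedness. The matrix in (e) equals $\frac12(I-W)(I+3W)$, and
$W\preccurlyeq I$. We obtain the following.

\begin{corollary}
Let $W\succcurlyeq-\frac13I$, let every $f_i$ be convex and $L$-smooth, and let
$0<\gamma<2/L$. Then the iterates of \eqref{eq:Aug} satisfy \eqref{eq:rate} and
converge to $\mc C(y^\infty)$ for some $y^\infty\in\mc Y^\star$. \hfill$\square$
\end{corollary}

The spectral condition does not appear in \cite[Cor.~1]{BG}, but it cannot simply
be dropped. Take two agents with costs $\frac12(y-1)^2$ and $\frac12(y+1)^2$, let
$W$ swap their copies, and let $\gamma\in(0,1)$. By \eqref{eq:second},
$\by^k=\eta_k\col(1,-1)$, where $\eta_0=0$, $\eta_1=\gamma$ and
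$\eta_{k+2}+(2+\gamma)\eta_{k+1}+(1-\gamma)\eta_k=0$. One characteristic root is
below $-1$ and the other lies in $(-1,0)$, so the iterates and their averages
diverge.

\section{Conclusion}

We have derived the convergence rate of the END ABC algorithm from one energy
inequality, which also enlarges the step size range and yields convergence of the
iterates. For END Push-sum DGD, a contraction over a fixed number of steps
replaces the imported consensus estimates. Our argument for ABC relies on
smoothness of the whole cost, and we have not addressed the proximal variants of
\cite{ABC}.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{th:ABC}}

Since $\by^\star$ minimizes $\bff$ over $\mc C$, we have
$\bg^\star\in\mc C^\perp$. The function
\[
h(e)\coloneqq\bff(\by^\star+e)-\bff(\by^\star)-\langle\bg^\star,e\rangle
\]
is convex and $L$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Applying
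\eqref{eq:smooth} to the points $0$ and $e$, in both orders, gives
\begin{equation}\label{eq:h}
\tfrac1{2L}\|\nabla h(e)\|^2\le h(e)
\le\langle\nabla h(e),e\rangle-\tfrac1{2L}\|\nabla h(e)\|^2.
\end{equation}
As $h\ge0$ and
$\langle\bg^\star,\by-\by^\star\rangle=\langle\bg^\star,\Pi_\perp\by\rangle$, we
also have
\begin{equation}\label{eq:merit}
\mathfrak M(\by)\le h(\by-\by^\star)+\|\bg^\star\|\,\|\Pi_\perp\by\|.
\end{equation}

\emph{Splitting the iteration.} By (d), $C$ commutes with $\sqrt B$, so
$K\coloneqq BC=\sqrt B\,C\sqrt B\succcurlyeq0$. By (c), $\range(C)=\mc C^\perp$, so
we can pick $s^0$ with $Cs^0=\gamma\bg^\star$. Define
\begin{align*}
e^k&\coloneqq\by^k-\by^\star, & u^k&\coloneqq e^k-\gamma D^{-1}\nabla h(e^k),\\
x^k&\coloneqq Du^k-Cs^k, & s^{k+1}&\coloneqq s^k+x^k.
\end{align*}
Then, for all $k\ge0$,
\begin{equation}\label{eq:split}
\bz^k=K(s^k-s^0),\qquad e^{k+1}=Bx^k.
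\end{equation}
Indeed, the first identity holds for $k=0$; assume it at time $k$. Since
$A\by^\star=\by^\star$ and $Ks^0=\gamma B\bg^\star$, \eqref{eq:ABCa} gives
$e^{k+1}=BDe^k-\gamma B\nabla h(e^k)-Ks^k=Bx^k$. Since $C\by^\star=0$,
\eqref{eq:ABCb} then gives $\bz^{k+1}-\bz^k=CBx^k=K(s^{k+1}-s^k)$.

\emph{The gradient step.} Let
$c\coloneqq\gamma(2-\gamma L/\lambda_{\min}(D))>0$. By \eqref{eq:h}, both $h(e)$
and $\frac1L\|\nabla h(e)\|^2$ are at most $\langle\nabla h(e),e\rangle$. Hence
\begin{align}
\|u^k\|_D^2
&=\|e^k\|_D^2-2\gamma\langle\nabla h(e^k),e^k\rangle
 +\gamma^2\|\nabla h(e^k)\|_{D^{-1}}^2\notag\\
&\le\|e^k\|_D^2-c\,\langle\nabla h(e^k),e^k\rangle\notag\\
&\le\|e^k\|_D^2-c\,h(e^k).\label{eq:gradient}
\end{align}

\emph{The linear step.} Multiplying (e) by $\sqrt B$ on both sides gives
$2B-K\succcurlyeq2BDB$. Using $Cs^k=Du^k-x^k$ and $Bx^k=e^{k+1}$, we get
\begin{align}
&\|s^{k+1}\|_K^2-\|s^k\|_K^2\notag\\
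&\quad=2\langle Cs^k,Bx^k\rangle+\|x^k\|_K^2\notag\\
&\quad=2\langle Du^k,e^{k+1}\rangle-\|x^k\|_{2B-K}^2\notag\\
&\quad\le2\langle Du^k,e^{k+1}\rangle-2\|e^{k+1}\|_D^2\notag\\
&\quad=\|u^k\|_D^2-\|e^{k+1}\|_D^2-\|u^k-e^{k+1}\|_D^2.\label{eq:linear}
\end{align}

\emph{The rate.} Let $V^k\coloneqq\|e^k\|_D^2+\|s^k\|_K^2$. Adding
\eqref{eq:gradient} and \eqref{eq:linear} gives
\begin{equation}\label{eq:energy}
V^{k+1}+c\,h(e^k)+\|u^k-e^{k+1}\|_D^2\le V^k.
\end{equation}
Thus $\sum_kh(e^k)\le V^0/c$, and $h(\yavg^k-\by^\star)\le V^0/(ck)$ by convexity.
Also $\|s^k\|_K^2\le V^0$, so $\|\bz^k\|\le2\sqrt{\|K\|V^0}$ by \eqref{eq:split}.
Summing \eqref{eq:ABCb} and using (c),
\[
\underline\lambda\,\|\Pi_\perp\yavg^k\|\le\|C\yavg^k\|=\|\bz^k\|/k.
\]
By \eqref{eq:merit}, the bound \eqref{eq:rate} holds with
$M=V^0/c+2\|\bg^\star\|\sqrt{\|K\|V^0}/\underline\lambda$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:more}}

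(i) If $\gamma\le\lambda_{\min}(D)/L$, inserting the right inequality of
\eqref{eq:h} into the first line of \eqref{eq:gradient} gives
$0\le\|u^k\|_D^2\le\|e^k\|_D^2-2\gamma h(e^k)$. So \eqref{eq:energy} holds with
$2\gamma$ in place of $c$, and $2\gamma h(e^k)\le\|e^k\|_D^2$. Writing
$a_k\coloneqq\|s^k\|_K$ and summing,
\[
2\gamma\textstyle\sum_{t=0}^kh(e^t)\le\|e^0\|_D^2+a_0^2-a_k^2.
\]
Let $\kappa\coloneqq\|B-\Pi_\parallel\|/\underline\lambda$ and
$b\coloneqq\gamma\sqrt\kappa\,\|\bg^\star\|$. On the invariant subspace
$\mc C^\perp$, the matrices $B$ and $C$ commute and $B\preccurlyeq\kappa C$. A
common eigenbasis therefore shows that, for all $s$,
\[
\|s\|_K^2\le\kappa\|Cs\|^2,\qquad\|\Pi_\perp Bs\|^2\le\kappa\|s\|_K^2.
\]
The first bound gives $a_0\le b$. By \eqref{eq:split},
$k(\yavg^k-\by^\star)=B(s^k-s^0)$, so the second gives
$k\|\Pi_\perp\yavg^k\|\le\sqrt\kappa\,(a_k+b)$. By \eqref{eq:merit} and convexity,
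\begin{align*}
2\gamma k\,\mathfrak M(\yavg^k)&\le\|e^0\|_D^2+b^2-a_k^2+2b(a_k+b)\\
&\le\|e^0\|_D^2+4b^2.
\end{align*}

(ii) By \eqref{eq:energy}, $(e^k)$ is bounded, $h(e^k)\to0$ and
$u^k-e^{k+1}\to0$. By \eqref{eq:h}, $\nabla h(e^k)\to0$. Hence
$\nabla\bff(\by^k)\to\bg^\star$ and $\by^{k+1}-\by^k\to0$. Subtracting consecutive
instances of \eqref{eq:ABCa} now yields $C\by^{k+1}=\bz^{k+1}-\bz^k\to0$. Thus any
cluster point of $(\by^k)$ lies in $\mc C$, and it is optimal by \eqref{eq:merit}.

The iterates do not depend on the choice of $\by^\star$, so we may take
$\by^\star$ to be such a cluster point. Along a subsequence, $e^k\to0$; hence
$u^k$, $e^{k+1}$ and $Ks^k=BDu^k-e^{k+1}$ tend to $0$ along it. Since $\|s\|_K$ is
at most a constant times $\|Ks\|$, so does $V^k$. As $(V^k)$ is non-increasing,
$V^k\to0$, and $\by^k\to\by^\star$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:DGD}}

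Let $\bv^k\coloneqq\Pi_\parallel\bz^k$ and $r_k\coloneqq\|\by^{k+1}-\bv^k\|$.

\begin{lemma}\label{lem:consensus}
We have $\sum_kr_k^2<\infty$. \hfill$\square$
\end{lemma}

\begin{proof}
It suffices to treat one scalar coordinate of one block $p$. We drop the index
$p$, write $y^k,z^k,g^k,q^k\in\R^{N_p}$ for the corresponding variables, and denote
the mean of a vector by a bar. Let $T\coloneqq NQ$,
$\delta\coloneqq\nu^T\in(0,1]$ and $\Phi^k\coloneqq W^{k+T-1}\cdots W^k$.

All entries of $\Phi^k$ are at least $\delta$. Indeed, as $t$ grows, the support of
a column of $W^t\cdots W^k$ never shrinks, because the diagonals are positive.
Until it is full, it gains a node in each complete window, by strong connectivity.
Any $T$ consecutive times contain $N-1$ complete windows. So every entry of
$\Phi^k$ is positive, and thus at least $\nu^T$.

Since $\one^\top q^k=N_p$ for all $k$, it follows that $q_i^k\ge\delta$ for
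$k\ge T$. For $k<T$, the diagonal entries give $q_i^k\ge\nu^k\ge\delta$.

The error $\varepsilon^k\coloneqq z^k-\bar z^kq^k$ satisfies
$\one^\top\varepsilon^k=0$ and
\[
\varepsilon^{k+1}=W^k\varepsilon^k-\gamma^k(g^{k+1}-\bar g^{k+1}q^{k+1}),
\]
where the vector in parentheses has $\ell_1$ norm at most $2NL$. No $W^t$ increases
the $\ell_1$ norm. Moreover,
$\Phi^k\varepsilon^k=(\Phi^k-\delta\one\one^\top)\varepsilon^k$, and the latter
matrix is nonnegative with column sums at most $1-\delta$. Hence
\[
\|\varepsilon^{k+T}\|_1\le(1-\delta)\|\varepsilon^k\|_1+\beta_k,
\]
where $\beta_k\coloneqq2NL\sum_{t=k}^{k+T-1}\gamma^t$ is square-summable. By
convexity of the square,
$\|\varepsilon^{k+T}\|_1^2\le(1-\delta)\|\varepsilon^k\|_1^2+\beta_k^2/\delta$.
Summing over $k\le m$, for any $m$, gives
\[
\delta\sum_{k\le m}\|\varepsilon^k\|_1^2
\le\sum_{k<T}\|\varepsilon^k\|_1^2+\frac1\delta\sum_{k\ge0}\beta_k^2<\infty.
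\]
The lemma follows, because
$|y_i^{k+1}-\bar z^k|=|[W^k\varepsilon^k]_i|/q_i^{k+1}
\le\|\varepsilon^k\|_1/\delta$.
\end{proof}

Let $\Lambda\coloneqq\sqrt N L$. The function $\bff$ is $\Lambda$-Lipschitz,
$\bg^{k+1}\in\partial\bff(\by^{k+1})$ and $\|\bg^{k+1}\|\le\Lambda$. Let
$\by^\star$ be any minimizer of $\bff$ over $\mc C$, and set
$F_k\coloneqq\bff(\bv^k)-\bff(\by^\star)\ge0$. Then
\begin{align*}
\langle\bg^{k+1},\bv^k-\by^\star\rangle
&\ge\bff(\by^{k+1})-\bff(\by^\star)-\Lambda r_k\\
&\ge F_k-2\Lambda r_k.
\end{align*}
The unit column sums give $\bv^{k+1}=\bv^k-\gamma^k\Pi_\parallel\bg^{k+1}$. As
$\bv^k-\by^\star\in\mc C$, expanding the square yields
\begin{equation}\label{eq:fejer}
\|\bv^{k+1}-\by^\star\|^2+2\gamma^kF_k\le\|\bv^k-\by^\star\|^2+\rho_k,
\end{equation}
where $\rho_k\coloneqq4\Lambda\gamma^kr_k+(\Lambda\gamma^k)^2$ is summable, by
Lemma~\ref{lem:consensus} and the Cauchy--Schwarz inequality.

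Therefore $(\bv^k)$ is bounded and $\sum_k\gamma^kF_k<\infty$. Since
$\sum_k\gamma^k=\infty$, we get $\liminf_kF_k=0$, so a subsequence of $(\bv^k)$
converges to a minimizer of $\bff$ over $\mc C$. Choose this minimizer as
$\by^\star$. By \eqref{eq:fejer}, for all $k\ge m$,
\[
\|\bv^k-\by^\star\|^2\le\|\bv^m-\by^\star\|^2+\textstyle\sum_{t\ge m}\rho_t,
\]
and the right-hand side vanishes as $m\to\infty$ along the subsequence. Thus
$\bv^k\to\by^\star$. Since $r_k\to0$, also $\by^k\to\by^\star$.
\hfill$\blacksquare$

\end{document}
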